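# Single-Shuffle SGD is Better than Reshuffling SGD and GD on Underdetermined Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yun, Sra and Jadbabaie observed that on linear regression problems, and especially on underdetermined ones, SGD converges faster when the data are shuffled once than when they are reshuffled every epoch. The matrix inequality they proposed as an explanation has since been disproved. We show that the observed ordering is nevertheless a theorem. Measure an algorithm by its mean squared error from an isotropic initial error, summed over all epochs. For *every* least-squares problem with linearly independent data and every step-size $\eta\le 1/(20\|X\|^2)$, where $X$ is the data matrix, single-shuffle SGD is at least as good as reshuffling SGD, which is better than gradient descent and with-replacement SGD. The first comparison is strict unless the components are mutually orthogonal. The step-size range is optimal up to a constant, and one linear dependence among the data can reverse the ordering. The sum cannot be replaced by the error at a fixed epoch or by the asymptotic rate. For expected iterates, we prove a summed form of the disproved inequality in the Loewner order, at every stable step-size.

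## 1 Introduction

Stochastic gradient descent (SGD) minimizes a finite sum by visiting its components one at a time, so every implementation must choose an order. Classical theory samples components with replacement. Practice passes through all of them in each *epoch*, using either a fresh permutation every time (*random reshuffling*, RS) or one permutation throughout (*single-shuffle*, SS).

Recht and Ré [13] proposed a noncommutative AM-GM inequality to explain the advantage of sampling without replacement. It turned out to be false [2, 7]. Yun, Sra and Jadbabaie [17] then reported a surprising experiment: in linear regression SS usually beats RS, which beats with-replacement SGD and gradient descent (GD). They conjectured that symmetric matrices $A_1,\dots,A_n$ close enough to the identity satisfy
$$
\big\|\mathbb E[P_\sigma^K]\big\|\le\big\|(\mathbb E P_\sigma)^K\big\|\le\Big\|\frac1n\sum_a A_a\Big\|^{nK},\qquad P_\sigma=A_{\sigma(n)}\cdots A_{\sigma(1)},\tag{1}
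$$
where $\sigma$ is a uniform permutation. Peng [11] proved the second inequality, and Liu [9] found the optimal order of its step-size range. Peng also showed that the first inequality fails arbitrarily close to the identity.

This leaves the advantage of SS over RS unexplained. Two facts suggest looking again.

- The effect reported in [17] is much stronger on *underdetermined* problems, where the data are linearly independent. Inequality (1) ignores this structure, and Peng's counterexample is built from three vectors in a plane.
- Inequality (1) concerns the expected iterate, which can be small through cancellation between runs. To conclude that an algorithm is faster, one needs to bound its actual error.

**Our contributions & paper organization.** Let $\mathcal E$ denote the mean squared error summed over all epochs. Our main result (Theorem 1) states that for all linearly independent data and all $\eta\le1/(20\|X\|^2)$,
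$$
\mathcal E_{\rm SS}\le\mathcal E_{\rm RS}<\mathcal E_{\rm GD}\le\mathcal E_{\rm SGD}.\tag{2}
$$
No randomness, incoherence or conditioning is required of the data. In this range of step-sizes,

> *on every underdetermined least-squares problem of full rank, shuffling once gives a total error no larger than reshuffling.*

Section 2 sets up the problem and reviews earlier comparisons. Section 3 states Theorem 1 and discusses it. Section 4 treats large step-sizes and dependent data, and shows the limits of (2). Section 5 derives the theorems from a series of lemmas. The counterexamples and the proofs of the lemmas are in the appendices.

## 2 Background and motivation

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\rho(\cdot)$ for the spectral radius. Let $\langle B,C\rangle=\operatorname{tr}B^TC$ and $[B,C]=BC-CB$. For a random matrix, $\|B\|_{L^2}=(\mathbb E\|B\|_F^2)^{1/2}$. The Loewner order is denoted by $\preceq$. Indices $a,b,c$ label components, and $i,j$ label eigenvalues.

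### 2.1 Least squares and the total error

Consider $n\ge2$ components $f_a(z)=\frac12\|X_a^Tz-y_a\|^2$ on $\mathbb R^d$. The columns of $X_a$ form a fixed minibatch, possibly a single data point $x_a$. Put
$$
X=[X_1\ \cdots\ X_n],\qquad H_a=X_aX_a^T,\qquad H=\sum_aH_a,\qquad A_a=I-\eta H_a,
$$
so that $\|H\|=\|X\|^2$. We call $\eta>0$ *stable* if $\eta\|H_a\|<2$ for all $a$. Our assumption on the data is the following.

**(A)** *The $r$ columns of $X$ are linearly independent.*

This holds for generic data whenever $r\le d$, and it makes every choice of labels interpolable. Let $z^*$ be the interpolant nearest to $z_0$. The error $e_t=z_t-z^*$ lies in $\operatorname{range}(X)$, and we regard all matrices as acting on that space. A step on component $a$ multiplies the error by $A_a$, and an epoch in order $\sigma$ multiplies it by $P_\sigma$. Reversing $\sigma$ transposes $P_\sigma$.

As in [17], an epoch of GD consists of $n$ steps of size $\eta$ on $\frac1n\sum_af_a$, and an epoch of with-replacement SGD (subscript SGD) consists of $n$ independent steps. We also use FlipFlop (FF) [12], which draws one uniform permutation and alternates between it and its reverse.

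We take $e_0$ independent of the sampling and isotropic on $\operatorname{range}(X)$, normalized so that $\mathbb E e_0e_0^T=I$. Isotropy holds, for example, when the labels come from a centered isotropic parameter and $z_0$ is zero or an independent standard Gaussian. Define
$$
m_K=\mathbb E\|z_{nK}-z^*\|^2,\qquad \mathcal E=\sum_{K\ge0}m_K .
$$
We call $\mathcal E$ the *total error*. Note that $m_K$ is the expected squared Frobenius norm of the $K$-epoch product.

### 2.2 Motivation: total error measures how early the loss is paid

The total error is the area under the learning curve. It has a second interpretation when the components are single unit vectors. Then
$$
\|e_{t-1}\|^2-\|e_t\|^2=2\eta(2-\eta)f_{a(t)}(z_{t-1}),
$$
where $a(t)$ is the component used at step $t$. Let $\ell_k$ be the sum of these sampled losses over epoch $k$. Every convergent sampling scheme has the same value of $\sum_k\ell_k$, whereas
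$$
\mathcal E=2\eta(2-\eta)\sum_{k\ge1}k\,\mathbb E\ell_k .
$$
Up to a common factor, $\mathcal E$ is therefore the mean epoch at which training loss is incurred.

### 2.3 Earlier comparisons of SS and RS

**Worst-case bounds.** These favor reshuffling, both for noisy finite sums [14] and for coordinate descent, where a fixed order can be far slower than a random one [8, 15].

**Comparisons on a given instance.** The first inequality of (1) is proved in [17] for certain cases with $n=2$, and for generic matrices below a step-size that depends on the instance and on $K$. Gürbüzbalaban et al. showed that cyclic coordinate descent beats with-replacement sampling on certain M-matrices [5], and beats random permutations on a permutation-invariant family [6]. For square Gaussian data, De Sa et al. [3] computed exact asymptotics for SS, FF and with-replacement SGD, and observed numerically that SS also beats RS. We know of no earlier result favoring SS over RS uniformly over all data satisfying (A).

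## 3 New theorem: SS-RS-GD inequalities for the total error

For a stable $\eta$, define rescaled data and their Gram matrix by
$$
Y_a=X_a\big(\eta^{-1}I-\tfrac12X_a^TX_a\big)^{-1/2},\qquad Y=[Y_1\ \cdots\ Y_n],\qquad G=Y^TY .
$$
Let $E_a$ be the coordinate projection of $\mathbb R^r$ onto block $a$, and put $G_{ab}=E_aGE_b$. For $a\neq b$, let $\varepsilon_{ab}=1$ if $\sigma$ visits $a$ after $b$, and $\varepsilon_{ab}=-1$ otherwise. The order will enter only through the skew-symmetric matrix
$$
W=W_\sigma=\tfrac12\sum_{a\ne b}\varepsilon_{ab}G_{ab}.
$$
Under (A), $G$ has eigenvalues $0<\mu_1\le\dots\le\mu_r$. Writing $W_{ij}$ for the entries of $W$ in an orthonormal eigenbasis of $G$, set
$$
\Gamma_\sigma=\sum_{i,j}\frac{(\mu_i-\mu_j)^2}{4\mu_i\mu_j(\mu_i+\mu_j)}W_{ij}^2,\qquad\Gamma=\mathbb E\,\Gamma_\sigma .
$$

**Theorem 1.** *Assume (A). For every stable $\eta$, we have $\mathcal E_{\rm SS}+\Gamma\le\mathcal E_{\rm FF}$ and $\mathcal E_{\rm RS}\le\mathcal E_{\rm FF}$. If $\eta\|H\|\le1/20$, then*
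$$
\mathcal E_{\rm SS}+\tfrac12\Gamma\ \le\ \mathcal E_{\rm RS}\ \le\ \mathcal E_{\rm FF}\ <\ \mathcal E_{\rm GD}\ \le\ \mathcal E_{\rm SGD}.
$$
*Moreover, $\Gamma>0$ unless $X_a^TX_b=0$ for all $a\ne b$, in which case $P_\sigma$ does not depend on $\sigma$.*

**How restrictive is the step-size?** The condition involves neither the number of epochs nor the smallest eigenvalue of $H$. For $L$-smooth components it follows from $\eta\le1/(20nL)$, while the range suggested in [17] was of order $1/(nK)$ for $L=1$. For uniformly random unit vectors with $n\le d$, we have $\|H\|=O(1)$ with high probability, so a constant step-size is allowed. Our constant does not reach the value $\eta=0.5$ used in the experiment of [17]. Theorem 2 below does apply at that value.

**How large is the gain?** Theorem 3 shows that $\Gamma$ is the exact gap to first order in $\eta$. For single unit vectors, put $v_a=\sum_{b\ne a}(x_a^Tx_b)^2$. In the range of Theorem 1 we also prove
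$$
\mathcal E_{\rm RS}-\mathcal E_{\rm SS}\ge\frac{\eta}{96\|H\|^3}\sum_av_a^2 .\tag{3}
$$
For random unit vectors with $n/d\to\alpha\in(0,1)$, the right side has order $\eta n$ and $\mathcal E_{\rm RS}$ has order $n/\eta$. The guaranteed relative gain is thus small, of order $\eta^2$, but it does not vanish as the dimension grows.

**Why does shuffling once help?** Under (A), the Cayley transform of $P_\sigma$ has a symmetric part that does not depend on $\sigma$. The order contributes only a rotation. A persistent rotation carries error from slowly contracting directions into quickly contracting ones, whereas reshuffling averages it out. Reshuffling has a competing benefit, because it also averages the fluctuations of $W^2$. The main step of the proof bounds these fluctuations by the very commutator that produces the gain.

**Coordinate descent.** Let $G_0$ be any positive definite matrix. Block coordinate descent on $\frac12u^TG_0u$ is the iteration above with $X=G_0^{1/2}$ and $e=Xu$, so (A) is automatic. Theorem 1 therefore compares the summed objective values of cyclic, randomly permuted and randomized coordinate descent on every strictly convex quadratic. Here the cyclic order is drawn once at random, and $\mathbb Eu_0u_0^T=G_0^{-1}$.

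## 4 Beyond the hypotheses of Theorem 1

### 4.1 Expected iterates and asymptotic rates at every stable step-size

Under (A), the disproved inequality in (1) becomes true when summed over $K$. This needs neither a small step-size nor an isotropic start. Write $\overline P=\mathbb EP_\sigma$.

**Theorem 2.** *Assume (A), let $\eta$ be stable, and put $\rho_*=(2-\mu_1)/(2+\mu_1)$.*

1. *We have $\sum_{K\ge0}\mathbb E[P_\sigma^K]\preceq\sum_{K\ge0}\overline P^{\,K}$.*
2. *Every real eigenvalue $\lambda$ of every $P_\sigma$ satisfies $\lambda\le\rho_*\le\|\overline P\|$.*
3. *If $(1+\|W_\sigma\|^2)\sqrt{\mu_1/\mu_2}+\mu_1\mu_r/4\le1$, then $\rho(P_\sigma)\le\rho_*\le\|\overline P\|$.*

By Jensen's inequality, $m_K^{\rm RS}\ge\|\overline P\|^{2K}$. So a fixed order can be asymptotically slower than RS only through a negative or nonreal eigenvalue, that is, by oscillating. If the smallest eigenvalue of $H$ is simple, part 3 excludes this for all orders once $\eta$ is small.

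It is also excluded for unit vectors with pairwise nonpositive inner products and $\eta\le1$. In that case $P_\sigma$ is similar to the nonnegative matrix $(I+\eta L_0)^{-1}((1-\eta)I-\eta L_0^T)$, where $L_0$ is the strictly lower triangular part of $X^TX$ in the order $\sigma$. By the Perron–Frobenius theorem, $\rho(P_\sigma)$ is then an eigenvalue.

The bound $\lambda\le\rho_*$ is classical in the theory of successive over-relaxation [16]; see also [5]. What we add is that the same number bounds reshuffling from below.

### 4.2 Dependent data and sufficiently small $\eta$

Without (A), the total error is still defined when the labels are interpolable. The ordering then holds for generic data, below a threshold that depends on the instance.

**Theorem 3.** *For any interpolable problem, $\mathcal E_{\rm RS}-\mathcal E_{\rm SS}=c\eta+O(\eta^2)$ as $\eta\to0$, with $c\ge0$. We have $c>0$ if some $H_a$ does not commute with $H$. Under (A), $\Gamma=c\eta+O(\eta^2)$.*

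### 4.3 The limits of Theorem 1

**Theorem 4.** *In each of the following statements, the components are single unit vectors.*

1. *(Step-size.) For all $n\ge2$ and $\eta\in(0,1]$, there is a sequence of data sets satisfying (A) along which*
$$\liminf\mathcal E_{\rm SS}/\mathcal E_{\rm RS}\ge1-\eta+\eta^2(n+1)/12 .$$
*Since $\|H\|\le n$, the constant $1/20$ in Theorem 1 cannot be replaced by $12$.*
2. *(Asymptotic rate.) For every $\eta\in(0,1]$, there are eight vectors satisfying (A) for which $m_K^{\rm SS}/m_K^{\rm RS}$ grows exponentially in $K$.*
3. *(Fixed epoch.) For every $K\ge2$ and all sufficiently small $\eta$, there are three vectors satisfying (A) with $m_K^{\rm SS}>m_K^{\rm RS}$.*
4. *(Independence.) For every $n\ge3$, there are $n$ vectors spanning $n-1$ dimensions with $\mathcal E_{\rm SS}>\mathcal E_{\rm RS}$ for all sufficiently small $\eta$.*

We prove Theorem 4 in Appendix A. Appendix B disproves the three further versions of the SS-RS inequality conjectured in [17].

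## 5 Proofs of the theorems

We drop the subscript $\sigma$ and use the notation
$$
g=\|G\|,\qquad F=G^{-1/2},\qquad S=G^{-1},\qquad D=\sum_aG_{aa},
$$
$$
R=(I+\tfrac12G+W)^{-1},\qquad Z=S+FWF .
$$
We will use a standard fact, familiar from variance reduction by nonreversible Markov processes [1, 4]. If $\mathcal S$ is self-adjoint and positive definite and $\mathcal A$ is skew-adjoint, then
$$
\langle v,(\mathcal S+\mathcal A)^{-1}v\rangle\le\langle v,\mathcal S^{-1}v\rangle .\tag{4}
$$
Indeed, for $u=(\mathcal S+\mathcal A)^{-1}v$ the left side equals $2\langle v,u\rangle-\langle u,\mathcal Su\rangle$, and the right side is the maximum of that expression over $u$.

### 5.1 Proof of Theorem 1

The plan is to measure both SS and RS against FF. All lemmas assume (A) and a stable $\eta$, and are proved in Appendix C. The first gives a normal form for one epoch.

**Lemma 5.** *In a suitable orthonormal basis of $\operatorname{range}(X)$ we have $Y=G^{1/2}$ and, for every $\sigma$,*
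$$
P=I-YRY=(Z-\tfrac12I)(Z+\tfrac12I)^{-1},\qquad\|R\|\le1,\qquad\|P\|<1,
$$
$$
\Phi:=(I-P^TP)^{-1}=\tfrac12\big(S+I+\tfrac14G\big)+\tfrac12F\big(\tfrac12[W,G]-W^2\big)F\ \succeq\ \tfrac12S .
$$

An alternating product of $K$ factors $P$ and $P^T$ has squared Frobenius norm $\operatorname{tr}(P^TP)^K$. Hence $\mathcal E_{\rm FF}=\mathbb E\operatorname{tr}\Phi$. The next two lemmas quantify how much SS and RS improve on this value.

**Lemma 6.** *For every $\sigma$, we have $\sum_{K\ge0}\|P^K\|_F^2\le\operatorname{tr}\Phi-\Gamma_\sigma$.*

**Lemma 7.** *We have $\mathcal E_{\rm RS}\le\operatorname{tr}(I-\mathbb EP^TP)^{-1}$. Moreover, with the minimum taken over deterministic symmetric matrices $B$,*
$$
\mathcal E_{\rm FF}-\mathcal E_{\rm RS}=\min_B\Big\{\|\Phi^{-1/2}(\Phi-B)\|_{L^2}^2+\tfrac12\|[B,P]\|_{L^2}^2\Big\}.\tag{5}
$$

These lemmas prove the first assertion of the theorem. For the second, we must show that (5) is at most $\Gamma/2$. Define
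$$
\delta B=[F,B],\qquad\gamma=\|\delta W\|_{L^2},\qquad M=\mathbb EW^TW,\qquad V=W^2-\mathbb EW^2=W^2+M .
$$
Since
$$
(\mu_i^{-1/2}-\mu_j^{-1/2})^2=\frac{(\mu_i-\mu_j)^2}{\mu_i\mu_j(\sqrt{\mu_i}+\sqrt{\mu_j})^2},
$$
we have $\gamma^2\le4\Gamma$. The difficulty is that $\gamma$ can be tiny while $F$ is huge, so every error term must be bounded by a multiple of $\gamma$ that does not involve $\|F\|$. The following lemma makes this possible.

**Lemma 8.** *The following bounds hold:*

1. $\|M\|\le g^2/4$ *and* $M\preceq g(G+2D)/6$;
2. $\|\delta(W^2)\|_{L^2}\le5g\gamma$;
3. $\|VF\|_{L^2}\le5g\gamma$;
4. $\gamma^2\ge\frac1{12}\sum_a\|\delta[E_a,G]\|_F^2$.

**Lemma 9.** *At $B=\mathbb E\Phi$, the expression minimized in (5) is at most*
$$\big(18g^2+\tfrac12g(1+10g+3g^2)^2\big)\gamma^2 .$$

**Lemma 10.** *If $g<1/3$, then $\mathcal E_{\rm FF}<\mathcal E_{\rm GD}$.*

Suppose $\eta\|H\|\le1/20$. Then
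$$
g=\Big\|\sum_aY_aY_a^T\Big\|\le\frac{\eta\|H\|}{1-\eta\|H\|/2}<\frac1{19},
$$
so the coefficient in Lemma 9 is below $0.112<1/8$. Therefore
$$
\mathcal E_{\rm RS}\ge\mathcal E_{\rm FF}-\gamma^2/8\ge\mathcal E_{\rm FF}-\Gamma/2\ge\mathcal E_{\rm SS}+\Gamma/2 .
$$
Lemma 10 gives $\mathcal E_{\rm FF}<\mathcal E_{\rm GD}$. Given $e_0$, the mean error of with-replacement SGD is the error of GD, so $\mathcal E_{\rm GD}\le\mathcal E_{\rm SGD}$ by Jensen's inequality.

Finally, we have $|\mu_i^{-1/2}-\mu_j^{-1/2}|\ge|\mu_i-\mu_j|/(2g^{3/2})$. Part 4 of Lemma 8 thus yields
$$
4\Gamma\ge\gamma^2\ge\frac1{48g^3}\sum_a\sum_{i,j}(E_a)_{ij}^2(\mu_i-\mu_j)^4 .
$$
If $\Gamma=0$, then every $E_a$ commutes with $G$, which means that $X_a^TX_b=0$ for $a\ne b$.

For unit vectors, $G=X^TX/s$ with $s=1/\eta-1/2$. For each $a$, the weights $(E_a)_{ij}^2$ form a probability distribution under which $(\mu_i-\mu_j)^2$ has mean $2v_a/s^2$. Jensen's inequality gives $\gamma^2\ge\sum_av_a^2/(12s\|H\|^3)$, and (3) follows. ∎

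### 5.2 Proof of Theorem 2

By Lemma 5, $(I-P)^{-1}=Z+\frac12I$. Since $\mathbb EW=0$, we get $\sum_K\mathbb E[P^K]=S+\frac12I$.

Reversal transposes $R$, so $\mathbb ER$ is symmetric, and (4) gives $\mathbb ER\preceq(I+\frac12G)^{-1}$. Hence
$$
0\prec I-\overline P=Y(\mathbb ER)Y\preceq(S+\tfrac12I)^{-1}.
$$
Inverting proves part 1. The same inequality shows that $\lambda_{\max}(\overline P)\ge\rho_*$.

The eigenvalues of $P$ are $\lambda=(\zeta-\frac12)/(\zeta+\frac12)$, where $\zeta$ is an eigenvalue of $Z$. The symmetric part of $Z$ is $S$, so $1/\mu_r\le\operatorname{Re}\zeta\le1/\mu_1$. This proves part 2.

For part 3, note that
$$
\frac2{1-|\lambda|^2}=1+\psi(\zeta),\qquad\psi(\zeta)=\frac{|\zeta|^2+1/4}{\operatorname{Re}\zeta}.
$$
The hypothesis implies $\mu_1\mu_r\le4$, and in particular $\rho_*\ge0$. It therefore suffices to show that $\psi(\zeta)\le\psi(1/\mu_1)$. For real $\zeta$ this follows from convexity, because $\mu_1\mu_r\le4$ gives $\psi(1/\mu_r)\le\psi(1/\mu_1)$.

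Let $\zeta$ be nonreal and put $w=(1+\|W\|^2)^{1/2}=\|I+W\|$. There is a complex unit vector $u$ with $(I+W)u=\zeta Gu$. Multiplying by $u^*$ shows that $|\zeta|\le w\operatorname{Re}\zeta$. Since $\bar\zeta$ is also an eigenvalue, Weyl's inequality bounds $|\zeta|^2$ by the product of the two largest singular values of $Z=F(I+W)F$. That product is at most $w^2/(\mu_1\mu_2)$. Thus
$$
\psi(\zeta)\le\frac{w^2}{\sqrt{\mu_1\mu_2}}+\frac{\mu_r}4\le\frac1{\mu_1}\le\psi(1/\mu_1).\qquad∎
$$

### 5.3 Proof of Theorem 3

Put $C_\sigma=\frac12\sum_{a\ne b}\varepsilon_{ab}H_aH_b$. This matrix is skew-symmetric with mean zero, and $P_\sigma=\overline P+\eta^2C_\sigma+O(\eta^3)$.

Let $\mathcal T_\sigma(B)=P_\sigma^TBP_\sigma$, and write $\eta^{-1}(1-\mathcal T_\sigma)=\mathcal K+\eta\Delta_\sigma$ with $\mathcal K$ deterministic and $\mathbb E\Delta_\sigma=0$. Both operators are polynomials in $\eta$. At $\eta=0$, $\mathcal K$ is the positive definite map $\mathcal H(B)=HB+BH$, and $\Delta_\sigma$ is the skew-adjoint map $B\mapsto[C_\sigma,B]$. We have
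$$
\eta\mathcal E_{\rm RS}=\langle I,\mathcal K^{-1}I\rangle,\qquad\eta\mathcal E_{\rm SS}=\mathbb E\langle I,(\mathcal K+\eta\Delta_\sigma)^{-1}I\rangle .
$$
In the Neumann expansion of the second expression, the term linear in $\Delta_\sigma$ has mean zero. Since $\mathcal H^{-1}I=\frac12H^{-1}$, the quadratic term gives the claimed expansion with
$$
c=\tfrac14\,\mathbb E\big\langle[C_\sigma,H^{-1}],\mathcal H^{-1}[C_\sigma,H^{-1}]\big\rangle\ge0 .
$$

If $c=0$, then every $C_\sigma$ commutes with $H$. Moving $a$ from the first position to the last changes $C_\sigma$ by $[H_a,H]$. So $[[H_a,H],H]=0$, and diagonalizing $H$ shows that $[H_a,H]=0$.

Under (A), we have $G=\eta X^TX+O(\eta^2)$ and $W=\eta W_0+O(\eta^2)$, where $C_\sigma=XW_0X^T$. In an eigenbasis, the formula for $c$ is the formula for $\Gamma$ evaluated at $(X^TX,W_0)$. As $\Gamma$ is smooth and homogeneous of degree one in $(G,W)$, we get $\Gamma=c\eta+O(\eta^2)$. ∎

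## References

[1] C. Andrieu. On random- and systematic-scan samplers. *Biometrika*, 2016.

[2] C. De Sa. Random reshuffling is not always better. *NeurIPS*, 2020.

[3] C. De Sa, T. D. Ahle, Y. Bulatov and C. Ré. Stochastic optimization under power-law spectra: tight bounds and shuffling analysis. arXiv:2609.36271, 2026.

[4] A. B. Duncan, T. Lelièvre and G. A. Pavliotis. Variance reduction using nonreversible Langevin samplers. *J. Stat. Phys.*, 2016.

[5] M. Gürbüzbalaban, A. Ozdaglar, P. A. Parrilo and N. D. Vanli. When cyclic coordinate descent outperforms randomized coordinate descent. *NeurIPS*, 2017.

[6] M. Gürbüzbalaban, A. Ozdaglar, N. D. Vanli and S. J. Wright. Randomness and permutations in coordinate descent methods. arXiv:1803.08200, 2018.

[7] Z. Lai and L.-H. Lim. Recht–Ré noncommutative arithmetic-geometric mean conjecture is false. *ICML*, 2020.

[8] C.-P. Lee and S. J. Wright. Random permutations fix a worst case for cyclic coordinate descent. arXiv:1607.08320, 2016.

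[9] X. Liu. Why and when does random reshuffling beat SGD? arXiv:2612.12053, 2026.

[10] P. Oswald and W. Zhou. Random reordering in SOR-type methods. *Numer. Math.*, 2017.

[11] B. Peng. A resolution of the SS–RS–GD inequalities. arXiv:2607.22620, 2026.

[12] S. Rajput, K. Lee and D. Papailiopoulos. Permutation-based SGD: is random optimal? *ICLR*, 2022.

[13] B. Recht and C. Ré. Toward a noncommutative arithmetic-geometric mean inequality: conjectures, case-studies, and consequences. *COLT*, 2012.

[14] I. Safran and O. Shamir. How good is SGD with random shuffling? *COLT*, 2020.

[15] R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. arXiv:1604.07130, 2016.

[16] R. S. Varga. *Matrix Iterative Analysis*, second edition. Springer, 2000.

[17] C. Yun, S. Sra and A. Jadbabaie. Can single-shuffle SGD be better than reshuffling SGD and GD? arXiv:2103.07079, 2021.

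## A Counterexamples for the first inequality

**Nearly parallel vectors (Theorem 4, parts 1 and 2).** We use the Gram matrix $G_0=X^TX=\epsilon I+(1-\epsilon)\mathbf 1\mathbf 1^T$ from [8, 15], and let $\epsilon\to0$. All orders are equivalent by symmetry, so we compute with the identity order. Put
$$
s=1/\eta-1/2,\qquad Q=I-\mathbf 1\mathbf 1^T/n,\qquad\Sigma_{ab}=\tfrac12\operatorname{sgn}(a-b).
$$

The matrix $\epsilon Z$ is similar to $\epsilon G_0^{-1}(sI+(1-\epsilon)\Sigma)$, which tends to $Q(sI+\Sigma)$. The compression of $\Sigma$ to $\mathbf 1^\perp$ equals that of the circulant matrix with entries $\Sigma_{ab}-(a-b)/n$. Its eigenvalues are $\mathrm i\omega_j$, where
$$
\omega_j=\tfrac12\cot(\pi j/n)\quad(1\le j<n),\qquad\sum_j\omega_j^2=\frac{(n-1)(n-2)}{12}.
$$
Hence $P$ has $n-1$ eigenvalues $\lambda_j$ with
$$
\frac{\epsilon}{1-|\lambda_j|^2}\to\frac{s^2+\omega_j^2}{2s}.\tag{6}
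$$
Schur's inequality gives $\|P^K\|_F^2\ge\sum_j|\lambda_j|^{2K}$, so
$$
\liminf\epsilon\mathcal E_{\rm SS}\ge\frac{n-1}{2s}\Big(s^2+\frac{n-2}{12}\Big).
$$

For RS, let $L_0$ be the strictly lower triangular part of $G_0$ and put $R_0=(\eta^{-1}I+L_0)^{-1}=R/s$. By (8) below,
$$
I-\mathbb EP^TP=2s\,G_0^{1/2}\,\mathbb E[R_0^TR_0]\,G_0^{1/2},
$$
where the expectation averages over conjugation by permutation matrices. The eigenvalue of this matrix on $\mathbf 1$ stays bounded away from zero. On $\mathbf 1^\perp$ it acts as the scalar $2s\epsilon\beta$, where $\beta=\|R_0Q\|_F^2/(n-1)$.

At $\epsilon=0$, the diagonal entries of $R_0$ equal $\eta$ and $(R_0\mathbf 1)_a=\eta(1-\eta)^{a-1}$. Thus $(n-1)\beta=\|R_0\|_F^2-\|R_0\mathbf 1\|^2/n\ge(n-1)\eta^2$. Lemma 7 now gives $\limsup\epsilon\mathcal E_{\rm RS}\le(n-1)/(2s\eta^2)$, which proves the bound in part 1. For $n\ge12$ and $\eta=12/n$, that bound exceeds one.

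For part 2, Cauchy–Schwarz at $\epsilon=0$ gives
$$
\frac1\beta\le\frac{\|R_0^{-T}Q\|_F^2}{n-1}=\frac{\|(sI-\Sigma)Q\|_F^2}{n-1}=s^2+\frac{2n-1}{12}.
$$
For $n=8$ we have $\omega_1^2=(3+2\sqrt2)/4>15/12$. By (6), $|\lambda_1|^2>1-2s\epsilon\beta=\|\mathbb EP^TP\|$ for small $\epsilon$. Part 2 follows from $m_K^{\rm SS}\ge|\lambda_1|^{2K}$ and $m_K^{\rm RS}\le n\|\mathbb EP^TP\|^K$.

**Three vectors in a plane (Theorem 4, parts 3 and 4).** Take three unit vectors in $\mathbb R^2$ with pairwise inner products $-1/2$. This triple appears in [17]. Peng's counterexample [11] uses tensor squares of its update matrices, and the case $K=2$ below is equivalent to his calculation.

Direct expansion gives
$$
\det P=q:=(1-\eta)^3,\qquad\operatorname{tr}P=2-3\eta+\tfrac34\eta^2+\tfrac18\eta^3,\qquad\|P\|_F^2=2q+\tfrac1{16}\eta^6 .
$$
Put $P_0=P/\sqrt q$ and $u=\eta^6/(32q)$. Then $\operatorname{tr}P_0=2-\frac3{64}\eta^4+O(\eta^5)$, so for small $\eta$ it equals $2\cos\varphi$ with $0<\varphi=O(\eta^2)$. By Cayley–Hamilton, $P_0^K=p_KP_0-p_{K-1}I$, where $p_K=\sin(K\varphi)/\sin\varphi$.

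For $2\times2$ matrices, the quadratic form $\|B\|_F^2-2\det B$ is unchanged when a multiple of $I$ is added to $B$. Also, the symmetry group of the triangle acts irreducibly and permutes the six products $P_\sigma$, so $\mathbb EP^TP$ is a multiple of $I$. These two facts give, respectively,
$$
m_K^{\rm SS}=2q^K(1+up_K^2),\qquad m_K^{\rm RS}=2q^K(1+u)^K .\tag{7}
$$

For fixed $K\ge2$, we have $p_K^2\to K^2>K$ as $\eta\to0$. So $m_K^{\rm SS}>m_K^{\rm RS}$ for small $\eta$. Now tilt the vectors slightly into $\mathbb R^3$, making them independent. As the tilt vanishes, each $m_K$ tends to one plus its planar value, which proves part 3.

For small $\eta$ and $K\le1/\eta$, we have $p_K\ge K/2$. So $\mathcal E_{\rm SS}-2/(1-q)$ is at least a positive constant times $u\eta^{-3}$, whereas $\mathcal E_{\rm RS}-2/(1-q)=O(u\eta^{-2})$. This proves part 4 for $n=3$. For larger $n$, append $n-3$ orthonormal vectors perpendicular to the plane. They contribute equally to both totals. ∎

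## B Other versions of the SS-RS conjecture

Let $\Pi$ be the product over $K$ epochs. Appendix B of [17] conjectures that, for matrices near the identity, each of
$$
\|\mathbb E\,\Pi^T\Pi\|,\qquad\mathbb E\|\Pi\|,\qquad\mathbb E\|\Pi\|^2
$$
is no larger for SS than for RS. The planar triple refutes all three statements for every $K\ge2$ and all sufficiently small $\eta$.

By symmetry, the first quantity equals $m_K/2$, so (7) applies. For the other two, $\Pi_0=q^{-K/2}\Pi$ has determinant one, and hence $(\|\Pi_0\|-\|\Pi_0\|^{-1})^2=\|\Pi_0\|_F^2-2$. As $\eta\to0$, it follows that for $p\in\{1,2\}$,
$$
\|\Pi_0\|^p=1+\big(\tfrac p2+o(1)\big)\sqrt{\|\Pi_0\|_F^2-2}.
$$
For SS, the square root equals $(1+o(1))K\sqrt{2u}$. For RS, its mean is at most $(1+o(1))\sqrt{2Ku}$, by Jensen's inequality and (7).

## C Proofs of technical lemmas

Let $L=\sum_{\varepsilon_{ab}=1}G_{ab}$ and $N=G-D=L+L^T$, so that $W=\frac12(L-L^T)$. Both $G$ and $D$ lie between $0$ and $gI$, so $\|N\|\le g$.

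### C.1 Proof of Lemma 5

The definition of $Y_a$ gives $A_a=I-Y_a(I+\frac12Y_a^TY_a)^{-1}Y_a^T$. In an epoch started at $e$, the step on component $a$ therefore subtracts $Y_au_a$, where
$$
(I+\tfrac12Y_a^TY_a)u_a=Y_a^T\Big(e-\sum_{b\text{ before }a}Y_bu_b\Big).
$$
Together these equations read $(I+\frac12D+L)u=Y^Te$. Since $\frac12D+L=\frac12G+W$, we obtain $P=I-YRY^T$.

By (A), the polar decomposition of $Y$ provides an orthonormal basis of $\operatorname{range}(X)$ in which $Y=G^{1/2}$. Then $(I-P)^{-1}=FR^{-1}F=Z+\frac12I$, which is the stated Cayley form.

The symmetric part of $R^{-1}$ is $I+\frac12G\succeq I$, so $\|R\|\le1$. Moreover,
$$
I-P^TP=YR^T(R^{-T}+R^{-1}-G)RY=2YR^TRY\succ0 .\tag{8}
$$
Thus $\|P\|<1$ and $\Phi=\frac12FR^{-1}R^{-T}F\succeq\frac12S$. The formula for $\Phi$ follows from
$$
R^{-1}R^{-T}=(I+\tfrac12G)^2+\tfrac12[W,G]-W^2 .\qquad∎
$$

### C.2 Proof of Lemma 6

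The matrix $\Psi=\sum_K(P^T)^KP^K$ solves $\Psi-P^T\Psi P=I$. By Lemma 5, this is equivalent to
$$
\mathcal Z(\Psi)=(Z+\tfrac12I)^T(Z+\tfrac12I),\qquad\text{where }\mathcal Z(B)=Z^TB+BZ .
$$
Let $U(t)=e^{-tZ}$, which decays exponentially because $S\succ0$. Then $\mathcal Z^{-1}(B)=\int_0^\infty U^TBU\,dt$. With all integrals over $[0,\infty)$,
$$
\operatorname{tr}\Psi=\int\|\tfrac12U-U'\|_F^2=\int\|U'\|_F^2+\frac r2+\frac14\langle I,\mathcal Z^{-1}I\rangle .
$$

Put $\Omega=FWF=\frac12(Z-Z^T)$. Since $U$ commutes with $Z$, expanding $\Omega$ gives
$$
4\langle U\Omega,\Omega U\rangle=2\|ZU\|_F^2-2\langle U,Z^2U\rangle=2\|U'\|_F^2-2\langle U,U''\rangle .
$$
Integration by parts gives $\int\langle U,U''\rangle=\operatorname{tr}Z-\int\|U'\|_F^2$. Hence
$$
\langle\Omega,\mathcal Z^{-1}\Omega\rangle=\int\langle U\Omega,\Omega U\rangle=\int\|U'\|_F^2-\tfrac12\operatorname{tr}S,
$$
and we arrive at the exact identity
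$$
\sum_{K\ge0}\|P^K\|_F^2=\tfrac12\operatorname{tr}(S+I)+\tfrac14\langle I,\mathcal Z^{-1}I\rangle+\langle\Omega,\mathcal Z^{-1}\Omega\rangle .
$$

The operator $\mathcal Z$ is the sum of the positive definite map $B\mapsto SB+BS$ and the skew-adjoint map $B\mapsto[B,\Omega]$. Applying (4) to both quadratic forms yields
$$
\sum_{K\ge0}\|P^K\|_F^2\le\tfrac12\operatorname{tr}\big(S+I+\tfrac14G\big)+\sum_{i,j}\frac{W_{ij}^2}{\mu_i+\mu_j}.
$$
On the other hand, Lemma 5 gives
$$
\operatorname{tr}\Phi=\tfrac12\operatorname{tr}\big(S+I+\tfrac14G\big)+\sum_{i,j}\frac{\mu_i+\mu_j}{4\mu_i\mu_j}W_{ij}^2 .
$$
The difference between the two right sides is $\Gamma_\sigma$. ∎

### C.3 Proof of Lemma 7

Since $P$ and $P^T$ have the same law, the map $\mathcal T(B)=\mathbb EP^TBP$ is self-adjoint on symmetric matrices. Its norm is less than one, so
$$
\mathcal E_{\rm RS}=\langle I,(1-\mathcal T)^{-1}I\rangle=\max_B\big\{2\operatorname{tr}B-\|B\|_F^2+\mathbb E\langle PB,BP\rangle\big\}.
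$$
The same symmetry gives $\|PB\|_{L^2}=\|BP\|_{L^2}$, and therefore $\mathbb E\langle PB,BP\rangle=\|PB\|_{L^2}^2-\frac12\|[B,P]\|_{L^2}^2$. Thus
$$
\mathcal E_{\rm RS}=\max_B\big\{2\operatorname{tr}B-\mathbb E\langle B,\Phi^{-1}B\rangle-\tfrac12\|[B,P]\|_{L^2}^2\big\}.
$$
Dropping the commutator proves the first claim. Equation (5) follows from the identity
$$
2\operatorname{tr}B-\langle B,\Phi^{-1}B\rangle=\operatorname{tr}\Phi-\|\Phi^{-1/2}(\Phi-B)\|_F^2 .\qquad∎
$$

### C.4 Proof of Lemma 8

The map $\delta$ obeys the Leibniz rule. Also $[G,B]=-G(\delta B)Y-Y(\delta B)G$, so
$$
\|[G,B]F\|_F\le2g\|\delta B\|_F,\qquad\|[G,B]\|_F\le2g^{3/2}\|\delta B\|_F .\tag{9}
$$

Generate $\sigma$ by sorting independent uniform times $\theta_a\in[0,1]$, so that $\varepsilon_{ab}=\operatorname{sgn}(\theta_a-\theta_b)$. Signs of disjoint pairs are independent, and $\mathbb E\varepsilon_{ab}\varepsilon_{ac}=\frac13$ for distinct $a,b,c$. Put $J(t)=\sum_b\operatorname{sgn}(t-\theta_b)E_b$. Then
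$$
2E_aW=E_aNJ(\theta_a).
$$
Because $E_aNE_a=0$, the function $t\mapsto E_aNJ(t)$ does not involve $\theta_a$. Below, $\tau$ is one more independent uniform time.

**Part 1.** A bound of this type is due to Oswald and Zhou [10]. Replacing $\theta_a$ by $\tau$ in each block row gives
$$
M=\tfrac14\,\mathbb E\,J(\tau)N^2J(\tau)=\tfrac1{12}\Big(N^2+2\sum_aE_aN^2E_a\Big),
$$
so $\|M\|\le g^2/4$. The second bound follows from $N^2\preceq2G^2+2D^2\preceq2g(G+D)$ and $\sum_aE_aN^2E_a=\sum_aE_aG^2E_a-D^2\preceq gD$.

**Parts 2 and 4.** Write $f=\delta W=\sum_{a<b}\varepsilon_{ab}f_{ab}$, where $f_{ab}=\frac12\delta(G_{ab}-G_{ba})=-f_{ba}$. The correlations of the signs give
$$
\gamma^2=\tfrac13\sum_{a<b}\|f_{ab}\|_F^2+\tfrac13\sum_a\Big\|\sum_{b\ne a}f_{ab}\Big\|_F^2 .
$$
Since $\sum_{b\ne a}f_{ab}=\frac12\delta[E_a,G]$, this proves part 4.

Let $f^a=\sum_{b\ne a}\varepsilon_{ab}f_{ab}$ collect the terms of $f$ that involve $\theta_a$. The same calculation gives
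$$
\sum_a\|f^a\|_{L^2}^2=\tfrac43\sum_{a<b}\|f_{ab}\|_F^2+\tfrac13\sum_a\Big\|\sum_{b\ne a}f_{ab}\Big\|_F^2\le4\gamma^2 .
$$
The matrices $E_aNJ(\theta_a)(f-f^a)$ and $E_aNJ(\tau)(f-f^a)$ have the same law. In block row $a$ of $2Wf$, we remove $f^a$, replace $\theta_a$ by $\tau$, and restore $f^a$. Two applications of the triangle inequality yield
$$
2\|Wf\|_{L^2}\le\|NJ(\tau)f\|_{L^2}+2g\Big(\sum_a\|f^a\|_{L^2}^2\Big)^{1/2}\le5g\gamma .
$$
Finally, $f$ is symmetric, so $\delta(W^2)=Wf+fW=Wf-(Wf)^T$. This proves part 2.

**Part 3.** For distinct $a,b,c$, let $T_b=G_{ab}G_{bc}+G_{cb}G_{ba}$, and define $T_a$ and $T_c$ for the same triple by their middle index. We have
$$
W^2=\tfrac12\big(L^2+(L^T)^2\big)-\tfrac14N^2 .
$$
A triple with $\theta_c<\theta_b<\theta_a$ contributes $T_b$ to $L^2+(L^T)^2$. Its mean contribution is $\frac13(T_a+T_b+T_c)$. Hence
$$
V=\tfrac16\sum_{\theta_c<\theta_b<\theta_a}\big((T_b-T_c)+(T_b-T_a)\big).
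$$

Let $W_a^-$ and $W_a^+$ be the parts of $W$ whose two block indices are both visited before $a$, or both after $a$, respectively. Then
$$
2\sum_aE_aGW_a^-=\sum_{\theta_c<\theta_b<\theta_a}(G_{ab}G_{bc}-G_{ac}G_{cb}),
$$
$$
2\sum_cE_cGW_c^+=\sum_{\theta_c<\theta_b<\theta_a}(G_{ca}G_{ab}-G_{cb}G_{ba}).
$$
Adding transposes turns these summands into $T_b-T_c$ and $T_a-T_b$. Since $E_aW_a^\pm=0$, we conclude that
$$
V=\Xi+\Xi^T,\qquad\Xi=\tfrac13\sum_aE_a[G,W_a^--W_a^+].
$$

Reversing the part of $\sigma$ before $a$, or the part after $a$, preserves the uniform distribution. These reversals replace $W$ by $W-2W_a^-$ and $W-2W_a^+$. Thus $W_a^--W_a^+$ is half the difference of two matrices distributed as $W$, and so
$$
\|E_a[G,W_a^--W_a^+]F\|_{L^2}\le\|E_a[G,W]F\|_{L^2}.
$$
Summing squares over the block rows and using (9) gives $\|\Xi F\|_{L^2}\le\frac23g\gamma$.

Since $V$ and $F$ are symmetric,
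$$
\|VF\|_F^2=\operatorname{tr}(VFVF)+\tfrac12\|\delta V\|_F^2=2\operatorname{tr}(\Xi FVF)+\tfrac12\|\delta V\|_F^2 .
$$
The matrix $\delta V$ is the centered version of $\delta(W^2)$, so $\|\delta V\|_{L^2}\le5g\gamma$ by part 2. With $x=\|VF\|_{L^2}$, Cauchy–Schwarz gives
$$
x^2\le\tfrac43g\gamma x+\tfrac{25}2g^2\gamma^2,
$$
which forces $x\le5g\gamma$. ∎

### C.5 Proof of Lemma 9

By Lemma 5, $B=\mathbb E\Phi=\frac12(S+I+\frac14G+FMF)$ and $\Phi-B=\frac12F(\frac12[W,G]-V)F$. Using $\Phi^{-1}\preceq2G$, then (9) and Lemma 8,
$$
\|\Phi^{-1/2}(\Phi-B)\|_{L^2}^2\le\tfrac12\big\|(\tfrac12[W,G]-V)F\big\|_{L^2}^2\le\tfrac12(g\gamma+5g\gamma)^2=18g^2\gamma^2 .
$$

For the commutator, substituting $P=I-YRY$ and using $FY=I$ gives
$$
-2[B,P]=\big((\delta R)Y+Y\delta R\big)+\tfrac14Y[G,R]Y+\big(\delta(MR)Y+Y\delta(RM)\big)+[M,R].
$$
We bound these four terms in $L^2$. Since $\delta R=-R(\delta W)R$, we have $\|\delta R\|_{L^2}\le\gamma$. Since $\delta M=-\mathbb E\,\delta(W^2)$, we have $\|\delta M\|_F\le5g\gamma$.

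- The first term is at most $2g^{1/2}\gamma$.
- By (9), the second is at most $\frac12g^{5/2}\gamma$.
- By the Leibniz rule, the third is at most $2g^{1/2}(5g+\frac14g^2)\gamma$.
- For the fourth, use $M=V-W^2$ and $[W^2,R^{-1}]=\frac12[W^2,G]$ to write $[M,R]=[V,R]+\frac12R[W^2,G]R$. We have $\|V\|_{L^2}\le g^{1/2}\|VF\|_{L^2}$. By Lemma 8 and (9), this term is at most $(10g^{3/2}+5g^{5/2})\gamma$.

Adding the bounds gives $\|[B,P]\|_{L^2}\le g^{1/2}(1+10g+3g^2)\gamma$, which completes the proof. ∎

### C.6 Proof of Lemma 10

Put $\nu=\operatorname{tr}(G^{-1}D)$. The positive definite matrix $D^{-1/2}GD^{-1/2}$ has trace $r$, so its inverse has trace $\nu\ge r$. The number $\nu$ is unchanged by blockwise rescaling of the data, so the definition of $Y_a$ gives
$$
\operatorname{tr}S=\eta^{-1}\operatorname{tr}H^{-1}-\nu/2 .
$$
Moreover, $\operatorname{tr}G\le g\nu$, and Lemma 8 gives $\operatorname{tr}(SM)\le g(r+2\nu)/6\le g\nu/2$. For $g<1/3$, it follows that
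$$
\mathcal E_{\rm FF}=\tfrac12\operatorname{tr}\big(S+I+\tfrac14G+SM\big)\le\frac{\operatorname{tr}H^{-1}}{2\eta}+\frac r2-\Big(\frac14-\frac{3g}8\Big)\nu<\frac{\operatorname{tr}H^{-1}}{2\eta}+\frac r2-\frac r8 .
$$

For $q\in(0,1)$ and an integer $m\ge1$, concavity of $k\mapsto1-q^k$ gives
$$
\frac1{1-q^m}-\frac1{m(1-q)}=\frac1m\sum_{k=0}^{m-1}\frac{1-q^k}{1-q^m}\ge\frac{m-1}{2m}.
$$
Apply this with $m=2n$ and $q=1-\eta h_i/n$, where $h_i$ are the eigenvalues of $H$. This is allowed because $0<\eta h_i\le g<1$. Summing over $i$ gives
$$
\mathcal E_{\rm GD}\ge\frac{\operatorname{tr}H^{-1}}{2\eta}+\frac r2-\frac r{4n}.
$$
Since $n\ge2$, we conclude that $\mathcal E_{\rm FF}<\mathcal E_{\rm GD}$. ∎
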